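# QUADRATIC CONVERGENCE OF AN AFFINE-SCALING INTERIOR-POINT NEWTON METHOD WITHOUT DIFFERENTIABILITY ON THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Klug [*Computational Optimization and Applications*, 35 (2006), pp. 177–197] proved local quadratic convergence of an affine-scaling method for bound constrained minimization. They assume the strong second order sufficiency condition and a Hessian that is Lipschitz continuous across the boundary of the box. We obtain the same rate for objective functions that need not be differentiable, or even Lipschitz continuous, near the solution. Our modified method also solves one linear system per iteration. The function is assumed to be Hölder continuous on the box and to have, in the interior, a Hessian that is Lipschitz continuous in the affine-scaling metric. Quadratic growth at the solution then suffices if the function is convex, or is the sum of a function with Lipschitz Hessian and a definable function, such as one built from powers, logarithms and norms. Both cases follow from a general theorem which requires a nonsingular Hessian along the optimal face and a Hölder error bound, but no strict complementarity. For Hölder exponent $\alpha$, it is enough to evaluate the derivatives at distance $O(\|x^k-x^*\|^{3/\alpha})$ from the active bounds. Under the assumptions of the general theorem, no deterministic interior method can guarantee a quadratic rate with a smaller exponent.

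**Key Words.** Newton's method, affine scaling, interior-point method, quadratic convergence, non-Lipschitz optimization, identification of active constraints.

## 1 Introduction

This paper deals with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal B:=\{x\in\mathbb R^n: l\le x\le u\},\tag{P}$$

with finite bounds $l_i<u_i$. The affine-scaling methods of Coleman and Li [4] apply a Newton-type iteration to a diagonally scaled gradient equation and keep all iterates in $\operatorname{int}(\mathcal B)$. Heinkenschloss et al. [11] obtained quadratic convergence without strict complementarity. Kanzow and Klug [12] achieved this with a locally Lipschitz scaling based on the identification of degenerate indices. The last two methods use the update

$$x^{k+1}=x^k+\sigma_k(z^k-x^k),\qquad \sigma_k=\max\{\sigma,\,1-\|z^k-x^k\|\},\tag{1}$$

where $\sigma\in(0,1)$ and $z^k\in\mathcal B$ is a projected Newton point. The main result of Kanzow and Klug [12, Theorem 5.2] gives local quadratic convergence under two hypotheses: $f$ has a locally Lipschitz Hessian on an open set containing $\mathcal B$, and the solution satisfies the strong second order sufficiency condition (SSOSC).

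An interior-point method never evaluates $f$ on the boundary, so it is natural to ask whether the first hypothesis is needed. It excludes powers $x_i^p$ with small $p$, geometric means, norms of groups of variables and mixing entropies, as soon as the variables involved can vanish. We replace it by a condition on the interior. Let

$$d_i(x):=\min\{x_i-l_i,\,u_i-x_i\},\qquad D(x):=\operatorname{diag}\big(d_1(x),\dots,d_n(x)\big),\qquad G(x):=D(x)\nabla f(x),$$

a scaling that goes back to Dikin [6]. **Throughout the paper** we assume that there are $L>0$ and $\alpha\in(0,1]$ such that:

**(A1)** $|f(x)-f(y)|\le L\|x-y\|^\alpha$ for all $x,y\in\mathcal B$.

**(A2)** $f$ is twice continuously differentiable on $\operatorname{int}(\mathcal B)$, and

$$\big\|D(x)\big[\nabla^2f(x+D(x)v)-\nabla^2f(x)\big]D(x)\big\|\le L\|v\|\qquad\forall x\in\operatorname{int}(\mathcal B),\ \|v\|\le\tfrac12 .$$

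Both conditions hold in the setting of [12], and they are preserved under sums. Since $d_i(x+D(x)v)\ge d_i(x)/2$ for $\|v\|\le 1/2$, condition (A2) also holds whenever $f\in C^3(\operatorname{int}(\mathcal B))$ and

$$d_i\,d_j\,d_k\,\partial_i\partial_j\partial_kf\ \text{ is bounded on }\operatorname{int}(\mathcal B)\text{ for all } i,j,k.\tag{2}$$

This covers the singular terms listed above, see Section 6.

We present a strictly feasible method that needs no problem constants. Each iteration uses two gradients, one Hessian and one linear system. The method converges locally Q-quadratically to every point that is *regular* in the sense of Definition 2.3. A minimizer with quadratic growth is regular if $f$ is convex, or if $f$ is the sum of a function with Lipschitz Hessian and a definable function. Every solution covered by [12, Theorem 5.2] is of the second kind. For semialgebraic $f$, a strict local minimizer with a nonsingular Hessian along its face is regular even without quadratic growth.

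For smooth $f$, it is known that SSOSC can be relaxed, see the active-set methods of Daryina et al. [5] and the proximal Newton methods of Lee and Wright [14]. A recent affine-scaling method with a superlinear rate is given in [16]. Fast local convergence is also known for several nonsmooth problems. These results use an explicitly given nonsmooth term that is handled through its proximal map or inside the subproblems, such as a convex regularizer [14], an $\ell_q$ term [18] or a prox-regular function [19]. Newton acceleration on an identified manifold [1] also relies on a generalized form of strict complementarity. Our method is given no decomposition of $f$ and sees only derivatives at interior points.

The work closest to our setting is that of Bian et al. [2], Haeser et al. [10], and Dvurechensky and Staudigl [8] on interior methods for functions that are not differentiable on the boundary. Scaled Lipschitz conditions like (A2) come from this literature. It provides global iteration bounds that are polynomial in the reciprocal of the tolerance. To our knowledge, a quadratic rate has not been proved for this class of functions.

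We use several known ideas. The identification technique, including its logarithmic threshold, is due to Facchinei et al. [9]. Lemma 2.1 is a classical interpolation inequality of Landau type. Proving gradient inequalities along definable curves is standard, cf. Kurdyka [13], and so are lower bounds based on indistinguishable functions [15].

Section 2 shows that $f$ is smooth along the faces of $\mathcal B$. It then gives a negative result, which implies that no choice of scaling makes an iteration of the form (1) quadratically convergent at all regular points. Section 3 treats the identification of the active indices and gives sufficient conditions for regularity. The method is stated in Section 4 and analysed in Section 5. Examples follow in Section 6, and Section 7 contains concluding remarks.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For the point $x^*\in\mathcal B$ under consideration, we put

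$$A:=\{i: x_i^*\in\{l_i,u_i\}\},\qquad F:=\{1,\dots,n\}\setminus A,\qquad \bar f(w):=f(x_A^*,w),$$

so that $\bar f$ is the restriction of $f$ to the face of $x^*$. The corresponding blocks of the derivatives are $\nabla_Ff$ and $\nabla^2_{FF}f$. Conditions on empty blocks are regarded as satisfied. We write

$$\beta:=2\alpha/3,$$

and $C,c$ denote positive constants that may change from line to line. *Definable* means definable in some o-minimal expansion of the real field [7]. This includes semialgebraic functions and, by [17], all functions built from them with $\exp$ and $\ln$.

## 2 Boundary Singularities and Interior-Point Methods

We first show that (A1) and (A2) force $f$ to be smooth along each face, although its derivatives across the face may be unbounded. The tool is the following inequality.

**Lemma 2.1** *Let $\psi$ be twice continuously differentiable on the closed ball of radius $h>0$ around $w$. Suppose that $|\psi(w')|\le\eta$ and $\|\nabla^2\psi(w')-\nabla^2\psi(w)\|\le K\|w'-w\|$ for all $w'$ in this ball. Then*

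$$\|\nabla\psi(w)\|\le\frac\eta h+\frac{Kh^2}6,\qquad \|\nabla^2\psi(w)\|\le\frac{4\eta}{h^2}+\frac{Kh}3 .$$

**Proof.** For a unit vector $v$, Taylor's formula gives

$$\psi(w\pm hv)=\psi(w)\pm h\nabla\psi(w)^Tv+\tfrac12h^2v^T\nabla^2\psi(w)v+R_\pm,\qquad |R_\pm|\le Kh^3/6 .$$

Subtracting the two identities yields the first bound, and adding them yields the second. □

**Lemma 2.2** *(a) There is a constant $C$ such that $|[\nabla f(x)]_i|\le C\,d_i(x)^{\beta-1}$ for all $x\in\operatorname{int}(\mathcal B)$ and all $i$.*

*(b) Let $x^*\in\mathcal B$. Then $\bar f$ is twice continuously differentiable on an open ball $W$ around $x_F^*$. The Hessians of $\bar f$ and of all functions $f(x_A,\cdot)$ with $l_A<x_A<u_A$ have a common Lipschitz constant $K$ on $W$. Moreover, for all $x\in\operatorname{int}(\mathcal B)$ near $x^*$,*

$$\|\nabla_Ff(x)-\nabla\bar f(x_F)\|\le C\|x_A-x_A^*\|^{\beta},\qquad \|\nabla^2_{FF}f(x)-\nabla^2\bar f(x_F)\|\le C\|x_A-x_A^*\|^{\beta/2}.\tag{3}$$

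**Proof.** (a) Let $v$ be the $i$th unit vector, and put $\psi(\tau):=f(x+\tau d_i(x)v)-f(x)$ for $|\tau|\le1/2$. By (A1) and (A2), Lemma 2.1 applies at $0$ with $\eta=Ld_i(x)^\alpha$ and $K=L$. Choosing $h=\frac12\big(d_i(x)/(u_i-l_i)\big)^{\alpha/3}$ gives

$$d_i(x)\,|[\nabla f(x)]_i|=|\psi'(0)|\le Cd_i(x)^\beta .$$

(b) We may assume $F\neq\emptyset$. Let $\mu:=\min_{i\in F}d_i(x^*)$, and let $W'$ and $W$ be the open balls around $x_F^*$ with radii $\mu/8$ and $\mu/16$. Take $l_A<x_A<u_A$ and $w,w'\in W'$, and put $x=(x_A,w)$. Then $d_i(x)\ge\mu/2$ for $i\in F$, so $v:=D(x)^{-1}(0,w'-w)$ satisfies $\|v\|\le2\|w'-w\|/\mu\le1/2$. The $FF$ block of (A2) shows that the Hessian of $f(x_A,\cdot)$ is Lipschitz on $W'$ with constant $K:=8L/\mu^3$. This finishes the proof if $A=\emptyset$.

Otherwise, let $a:=\|x_A-x_A^*\|$ be so small that $h:=a^{\alpha/3}\le\mu/16$. Take any $x_A'$ strictly between the bounds with $\|x'_A-x_A^*\|\le a$. On $W'$, the function $\psi:=f(x_A,\cdot)-f(x_A',\cdot)$ is bounded by $L(2a)^\alpha$ and has a $2K$-Lipschitz Hessian. Lemma 2.1 gives

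$$\|\nabla\psi(w)\|\le Ca^\beta,\qquad\|\nabla^2\psi(w)\|\le Ca^{\beta/2}\qquad\forall w\in W .$$

Hence the first and second derivatives of $f(x_A,\cdot)$ converge uniformly on $W$ as $x_A\to x_A^*$. The functions themselves converge to $\bar f$ by (A1). Thus $\bar f\in C^2(W)$, its Hessian is $K$-Lipschitz, and (3) follows by letting $x_A'\to x_A^*$. □

We can now describe the points to which our convergence theory applies.

**Definition 2.3** A point $x^*\in\mathcal B$ is called *regular* if

**(R1)** $\nabla\bar f(x_F^*)=0$ and $\nabla^2\bar f(x_F^*)$ is nonsingular, and

**(R2)** there is an $N\ge1$ such that $\|x_A-x_A^*\|^N\le\|G(x)\|$ for all $x\in\operatorname{int}(\mathcal B)$ near $x^*$.

We say that $f$ has *growth of order* $\theta>0$ at $x^*$ if $f(x)\ge f(x^*)+c\|x-x^*\|^\theta$ for some $c>0$ and all $x\in\mathcal B$ near $x^*$. The case $\theta=2$ is *quadratic growth*.

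By (3), derivatives taken at distance $\delta$ from a face determine the gradient on the face up to an error $O(\delta^\beta)$. We next show that no method can overcome this error.

By an *interior method* we mean a deterministic rule that computes each iterate $x^k$ from the starting point and from the values of $f$ and its derivatives at finitely many adaptively chosen points of $\operatorname{int}(\mathcal B)$. A method that stops is understood to repeat its last iterate. In the rest of this section, $\mathcal B=[0,1]\times[-1,1]$. We let $\delta_k\in(0,1]$ be the smallest first coordinate of the evaluation points used up to the computation of $x^k$, with $\delta_k:=1$ if there are none.

**Theorem 2.4** *Let $\alpha\in(0,1]$, an interior method, and a countable set $X^0\subseteq\operatorname{int}(\mathcal B)$ be given. Then there is a function $f$ satisfying* (A1) *with this $\alpha$ and* (A2) *such that:*

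*(a) Problem* (P) *has a unique global minimizer $x^*$. It satisfies $x_1^*=0$, it is regular, and $f$ has quadratic growth at $x^*$.*

*(b) For no $x^0\in X^0$ does the method generate a sequence with $\|x^k-x^*\|=o(\delta_k^{\beta})$.*

**Proof.** Fix $C^\infty$ functions $\zeta,\phi:\mathbb R\to\mathbb R$ with

$$\zeta(s)=1\ \ (s\le\tfrac12),\qquad \zeta(s)=0\ \ (s\ge1),\qquad \phi(s)=s\ \ (|s|\le\tfrac12),\qquad\phi(s)=0\ \ (|s|\ge1).$$

For $j\ge1$ let $w_j:=10^{-j}$ and $b_j:=w_j^{3/\alpha}$, so that $b_j^\beta=w_j^2$. Let $\kappa\in(0,1]$ be a small constant, to be fixed below. For a sequence $\epsilon\in\{-1,1\}^{\mathbb N}$ define

$$\xi_j:=\kappa\sum_{i<j}\epsilon_iw_i^2,\qquad \xi=\xi(\epsilon):=\kappa\sum_{i\ge1}\epsilon_iw_i^2,$$

$$q_j(x):=\kappa\epsilon_jw_j^3\,\zeta\Big(\frac{x_1}{b_j}\Big)\phi\Big(\frac{x_2-\xi_j}{w_j}\Big),\qquad f_\epsilon(x):=x_1^\alpha+\tfrac12x_2^2-\sum_{j\ge1}q_j(x).$$

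The series converges uniformly on $\mathcal B$ and is locally finite for $x_1>0$.

*Step 1: every $f_\epsilon$ satisfies* (A1), (A2) *and (a).* For $m+m'\le3$ we have

$$|x_1^m\,\partial_1^m\partial_2^{m'}q_j(x)|\le C\kappa w_j^{3-m'},\tag{4}$$

where $C$ depends only on $\zeta$ and $\phi$. These bounds are summable for $m'\le2$. Since $|\xi-\xi_j|\le w_j/4$, the derivative $\partial_2^3q_j$ vanishes unless $w_j/4\le|x_2-\xi|\le5w_j/4$, and these ranges are pairwise disjoint. Hence (2) holds, and therefore (A2).

Similarly, $\partial_1q_j$ vanishes outside the pairwise disjoint ranges $b_j/2\le x_1\le b_j$. On its range, $|\partial_1q_j|\le C\kappa b_j^{\alpha-1}\le C\kappa x_1^{\alpha-1}$. Using this and (4), we can fix $\kappa$ independently of $\epsilon$ such that

$$\tfrac\alpha2x_1^{\alpha-1}\le\partial_1f_\epsilon(x)\le2\alpha x_1^{\alpha-1}\quad(x_1>0),\qquad\qquad \partial_2^2f_\epsilon(x)\ge\tfrac12\quad(x_1\ge0).\tag{5}$$

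As $\partial_2f_\epsilon$ is bounded, (A1) follows. Furthermore, $|\xi-\xi_j|\le w_j/4$ gives

$$\partial_2f_\epsilon(0,\xi)=\xi-\kappa\sum_j\epsilon_jw_j^2=0 .$$

With $x^*:=(0,\xi)$, we obtain from (5) that

$$f_\epsilon(x)-f_\epsilon(x^*)\ge\tfrac12x_1^\alpha+\tfrac14(x_2-\xi)^2\ge\tfrac14\|x-x^*\|^2\qquad\forall x\in\mathcal B .$$

Condition (R1) follows from (5). So does (R2), since $\|G(x)\|\ge\frac\alpha2x_1^\alpha\ge x_1^2$ for small $x_1$.

*Step 2: some $f_\epsilon$ satisfies (b).* If $\epsilon$ and $\epsilon'$ first differ in position $j$, then

$$f_\epsilon=f_{\epsilon'}\ \text{ on }\{x_1>b_j\},\qquad |\xi(\epsilon)-\xi(\epsilon')|\ge2\kappa w_j^2\big(1-\tfrac1{99}\big)\ge\kappa w_j^2 .\tag{6}$$

For $x^0\in X^0$ and $k_0\in\mathbb N$, let $E(x^0,k_0)$ be the set of all $\epsilon$ for which the method, applied to $f_\epsilon$ and started at $x^0$, generates a sequence with

$$x^k\to(0,\xi(\epsilon))\qquad\text{and}\qquad\|x^k-(0,\xi(\epsilon))\|\le\tfrac{\kappa}{300}\,\delta_k^\beta\quad\forall k\ge k_0 .$$

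We claim that $E=E(x^0,k_0)$ is nowhere dense in the product topology of $\{-1,1\}^{\mathbb N}$. If not, $E$ is dense in a set of sequences whose first $j_0\ge1$ entries are prescribed. Take an $\epsilon\in E$ from this set and consider the run on $f_\epsilon$. For every $j>j_0$, there is an $\epsilon'\in E$ that first differs from $\epsilon$ in position $j$.

If $\inf_k\delta_k>0$, choose $j>j_0$ with $b_j<\inf_k\delta_k$. By (6), the runs on $f_\epsilon$ and $f_{\epsilon'}$ coincide but have different limits, which is impossible.

If $\delta_k\to0$, choose $k\ge k_0$ with $\delta_k\le b_{j_0}$, and then $j>j_0$ with $b_j<\delta_k\le b_{j-1}$. The two runs have the same $x^k$ and $\delta_k$. Hence

$$\kappa w_j^2\le|\xi(\epsilon)-\xi(\epsilon')|\le\tfrac{2\kappa}{300}\,b_{j-1}^\beta=\tfrac23\kappa w_j^2,$$

which is again impossible. This proves the claim.

By Baire's theorem, some $\epsilon$ lies in none of the countably many sets $E(x^0,k_0)$. The function $f_\epsilon$ then has property (b). □

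If one of the runs in Theorem 2.4 converges quadratically to $x^*$, then (b) forces

$$\delta_{k+1}\le C\|x^k-x^*\|^{3/\alpha}\quad\text{for infinitely many }k.\tag{7}$$

The update (1) does not approach the boundary this fast.

**Corollary 2.5** *Consider any deterministic method of the form* (1) *in which $z^k\in\mathcal B$ is computed from the values of $f$ and its derivatives at $x^0,\dots,x^k$. There is a Lipschitz continuous $f$ satisfying* (A2) *and Theorem 2.4 (a) for which the method fails to converge quadratically to $x^*$ from a dense set of starting points.*

**Proof.** Apply Theorem 2.4 with $\alpha=1$ and a dense set $X^0$. Suppose that a run from some $x^0\in X^0$ converges quadratically, and put $e_k:=\|x^k-x^*\|\ge x_1^k>0$. Since $\|z^k-x^k\|\ge e_k-e_{k+1}$, there is a $k_0$ such that

$$e_k<1,\qquad e_{k+1}\le e_k^{7/4},\qquad 1-\sigma_k\ge e_k^{3/2}\qquad\forall k\ge k_0 .$$

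Now $x_1^{k+1}\ge(1-\sigma_k)x_1^k$, and $e_j\ge e_k^{(4/7)^{k-j}}$ for $k_0\le j\le k$. Using $\sum_{m\ge1}(4/7)^m=4/3$, we get

$$x_1^k\ge x_1^{k_0}\prod_{j=k_0}^{k-1}e_j^{3/2}\ge x_1^{k_0}e_k^2 .$$

Thus $\delta_{k+1}\ge ce_k^2$ for $k\ge k_0$, and $e_{k+1}/\delta_{k+1}^{2/3}\le Ce_k^{2/3}\to0$. This contradicts Theorem 2.4 (b). □

## 3 Identification of the Active Indices

In view of (7), the active variables have to be moved very close to their bounds, so we must know which variables these are. The identification functions of [12] are based on the projected gradient residual, which need not tend to zero in our setting (see Section 6). We use $G$ instead. For $x\in\operatorname{int}(\mathcal B)$ with $G(x)\ne0$, let

$$\ell(x):=\max\{1,-\ln\|G(x)\|\},\qquad J(x):=\{i: d_i(x)\le1/\ell(x)\},\qquad t(x):=\exp\big(-\ell(x)^2\big).\tag{8}$$

The set $J(x)$ estimates $A$, and $t(x)$ will be the new distance to the active bounds. Note that all $x\in\mathcal B$ near $x^*$ satisfy

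$$|x_i-x_i^*|=d_i(x)\quad(i\in A),\qquad|x_i-x_i^*|\le d_i(x)\quad(i\in F).\tag{9}$$

**Theorem 3.1** *Let $x^*$ be regular and $q>0$. Then all $x\in\operatorname{int}(\mathcal B)\setminus\{x^*\}$ sufficiently close to $x^*$ satisfy*

$$G(x)\ne0,\qquad J(x)=A,\qquad t(x)\le\|x-x^*\|^q .$$

**Proof.** Put $e:=\|x-x^*\|$ and $a:=\|x_A-x_A^*\|$. If $A\neq\emptyset$, then $a>0$, and $G(x)\ne0$ by (R2). If $A=\emptyset$, then (R1) shows that $x^*$ is an isolated zero of $\nabla f$, and again $G(x)\ne0$.

Lemma 2.2 (a) and (9) give $|G_i(x)|\le Ce^\beta$ for $i\in A$. From (3) and $\nabla\bar f(x_F^*)=0$ we get $\|\nabla_Ff(x)\|\le Ce^\beta$. For small $e$, it follows that $\|G(x)\|\le e^{\beta/2}$. Hence $\ell(x)=-\ln\|G(x)\|\to\infty$ as $x\to x^*$, and

$$t(x)=\|G(x)\|^{\ell(x)}\le e^{\beta\ell(x)/2}\le e^q$$

near $x^*$.

For $i\in F$, the number $d_i(x)$ stays bounded away from zero while $1/\ell(x)\to0$, so $i\notin J(x)$. For $i\in A$, condition (R2) yields $d_i(x)\ell(x)\le Na\ln(1/a)\le1$ for small $a$, so $i\in J(x)$. □

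We now turn to sufficient conditions for regularity. Define

$$\omega_f(x):=\sum_{i=1}^n|x_i-x_i^*|\,\big|[\nabla f(x)]_i\big| .$$

By (9), we have $\omega_f(x)\le\sqrt n\,\|G(x)\|$ near $x^*$. Therefore (R2) holds as soon as $\omega_f(x)$ is bounded below by a positive multiple of some power of $\|x-x^*\|$. The usual gradient inequalities do not give such a bound directly, because the large components of $\nabla f(x)$ may carry arbitrarily small weights.

We use a standard consequence of the curve selection lemma and the monotonicity theorem [7, Section 4]. If $Z\subseteq\mathbb R^n$ is definable and $x^*\in\operatorname{cl}(Z)\setminus Z$, then there is a continuous curve $\gamma:[0,1]\to\mathbb R^n$ with $\gamma(0)=x^*$ and $\gamma((0,1])\subseteq Z$. It can be chosen of class $C^1$ on $(0,1]$, with each component either constant or strictly monotone.

**Lemma 3.2** *Let $f$ be definable on $\mathcal B$ with growth of order $\theta$ at $x^*$, and let $N>\theta$ be rational. Then $\omega_f(x)\ge\|x-x^*\|^N$ for all $x\in\operatorname{int}(\mathcal B)$ near $x^*$.*

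**Proof.** Partial derivatives of definable functions are definable. Hence the set

$$Z:=\{x\in\operatorname{int}(\mathcal B):\omega_f(x)<\|x-x^*\|^N\}$$

is definable, and it does not contain $x^*$. Suppose that $x^*\in\operatorname{cl}(Z)$, and take a curve $\gamma$ as above. Each function $a_i(\tau):=|\gamma_i(\tau)-x_i^*|$ is identically zero or strictly increasing.

Fix a small $\tau_0>0$ and put $r:=\|\gamma(\tau_0)-x^*\|\in(0,1)$. Then $\|\gamma(\tau)-x^*\|\le r$ for $0<\tau\le\tau_0$. For these $\tau$ and each nonconstant component, the definition of $Z$, Lemma 2.2 (a) and (9) give

$$\big|[\nabla f(\gamma(\tau))]_i\big|\le\min\big\{r^N/a_i(\tau),\ Ca_i(\tau)^{\beta-1}\big\}.$$

We integrate the derivative of $f\circ\gamma$, use the continuity of $f$ at $x^*$, and substitute $a=a_i(\tau)$ in the $i$th term. Splitting the resulting integral at $a=r^{N/\beta}$, we obtain

$$cr^\theta\le f(\gamma(\tau_0))-f(x^*)\le n\int_0^1\min\{r^N/a,\ Ca^{\beta-1}\}\,da\le\frac n\beta\,r^N\Big(C+N\ln\frac1r\Big).$$

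As $\tau_0\to0$ we have $r\to0$, and this contradicts $N>\theta$. □

**Theorem 3.3** *A point $x^*\in\mathcal B$ is regular in each of the following situations.*

*(a) $f$ is convex or definable on $\mathcal B$, it has growth of some order at $x^*$, and $\nabla^2\bar f(x_F^*)$ is nonsingular.*

*(b) $f$ is semialgebraic, $x^*$ is a strict local minimizer, and $\nabla^2\bar f(x_F^*)$ is nonsingular.*

*(c) $f$ has quadratic growth at $x^*$, and either $f$ is convex or $f=f_0+f_1$, where $f_0$ has a locally Lipschitz Hessian on an open set containing $\mathcal B$ and $f_1$ is definable on $\mathcal B$.*

*(d) $f$ has a locally Lipschitz Hessian on an open set containing $\mathcal B$, and $x^*$ satisfies the first order optimality conditions and SSOSC. The latter means that $v^T\nabla^2f(x^*)v>0$ for all $v\neq0$ such that $v_i=0$ whenever $[\nabla f(x^*)]_i\ne0$.*

**Proof.** Write $e:=\|x-x^*\|$.

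(a) Since $x_F^*$ is a local minimizer of $\bar f$, condition (R1) holds. If $f$ is convex, then

$$ce^\theta\le f(x)-f(x^*)\le\nabla f(x)^T(x-x^*)\le\omega_f(x),$$

which gives (R2). If $f$ is definable, (R2) follows from Lemma 3.2.

(b) We use Łojasiewicz's inequality [3, Corollary 2.6.7]: if $\psi_1,\psi_2$ are continuous and semialgebraic on a compact semialgebraic set and $\psi_1^{-1}(0)\subseteq\psi_2^{-1}(0)$, then $|\psi_2|^\theta\le C|\psi_1|$ for some $\theta,C>0$. Applied to $f-f(x^*)$ and $\|\cdot-x^*\|$ on the intersection of $\mathcal B$ with a small closed ball, it gives growth of some order. Hence (a) applies.

(c) Quadratic growth implies that $\nabla\bar f(x_F^*)=0$ and that $\nabla^2\bar f(x_F^*)$ is positive definite. Thus (R1) holds, and the convex case follows from (a).

In the other case, let $\tilde f_0$ be the second order Taylor polynomial of $f_0$ at $x^*$, and put $\tilde f:=\tilde f_0+f_1$. This function is definable. It satisfies (A1) and (A2), because $f-\tilde f$ has a Lipschitz Hessian on $\mathcal B$. Moreover,

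$$|f(x)-\tilde f(x)|\le Ce^3,\qquad\|\nabla f(x)-\nabla\tilde f(x)\|\le Ce^2 .$$

So $\tilde f$ has quadratic growth at $x^*$, and Lemma 3.2 with $N=5/2$ yields

$$\omega_f(x)\ge\omega_{\tilde f}(x)-Ce^3\ge\tfrac12e^{5/2}$$

near $x^*$. This proves (R2).

(d) By (c) with $f_1=0$, it suffices to recall why SSOSC implies quadratic growth. Otherwise there are feasible points $x^j\to x^*$, $x^j\neq x^*$, with $f(x^j)-f(x^*)\le\|x^j-x^*\|^2/j$ and $(x^j-x^*)/\|x^j-x^*\|\to v$. All products $[\nabla f(x^*)]_i(x_i^j-x_i^*)$ are nonnegative. A first order expansion therefore gives $[\nabla f(x^*)]_iv_i=0$ for all $i$, and a second order expansion gives $v^T\nabla^2f(x^*)v\le0$. This contradicts SSOSC. □

**Remark 3.4** The structural assumption in (c) cannot simply be dropped, whatever method is used. On $[0,1]$, the function $f(x)=x\,(2+\sin(10\ln x))$ with $f(0)=0$ is Lipschitz continuous, satisfies (2), and has quadratic growth at $0$. Its derivative $2+\sin(10\ln x)+10\cos(10\ln x)$ has simple zeros that accumulate at $0$. Hence local minimizers with $f''>0$ accumulate at $0$. No method can be locally convergent both to $0$ and to each of these points.

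## 4 Description of the Interior-Point Newton Method

Our step has two parts. We first move the variables that are estimated to be active towards their bounds. Only then do we evaluate the derivatives for the Newton equation.

Let $x\in\operatorname{int}(\mathcal B)$, an index set $J$ and a number $t>0$ be given. Define $y$ by

$$y_i:=\begin{cases}l_i+t&\text{if } i\in J\text{ and }x_i-l_i\le u_i-x_i,\\ u_i-t&\text{if } i\in J\text{ and }x_i-l_i>u_i-x_i,\\ x_i&\text{if } i\notin J.\end{cases}\tag{10}$$

Let $S$ be the diagonal matrix with entries $1$ for $i\in J$ and $0$ otherwise. With the scaling matrix $\hat D:=(I-S)D(y)$, consider the linear system

$$\big(\hat D\,\nabla^2f(y)+S\big)\,p=-\hat D\,\nabla f(y).\tag{11}$$

Its matrix has the same form as in [4, 11, 12]. We put $T(x,J,t):=y+p$. We call this point *well-defined* if $y\in\operatorname{int}(\mathcal B)$, the matrix in (11) is nonsingular, and $y+p\in\operatorname{int}(\mathcal B)$. For $J=\emptyset$, the number $t$ plays no role and $T$ is the ordinary Newton step.

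**Algorithm 4.1** (Two-Stage Affine-Scaling Newton Method)

(S.0) Take $x^0\in\operatorname{int}(\mathcal B)$ and put $k:=0$.

(S.1) If $G(x^k)=0$: STOP.

(S.2) Determine $J_k:=J(x^k)$ and $t_k:=t(x^k)$ from (8).

(S.3) Form $y^k$ by (10) with $(x,J,t)=(x^k,J_k,t_k)$.

(S.4) Compute the solution $p^k$ of the corresponding system (11).

(S.5) Put $x^{k+1}:=y^k+p^k$, increase $k$ by one, and return to (S.1).

One iteration evaluates $\nabla f$ at $x^k$ and $y^k$, and $\nabla^2f$ at $y^k$. The constants $L$, $\alpha$ and $N$ are not used.

## 5 Local Convergence Analysis

We first analyse one step with the correct index set and an arbitrary distance $t$. Condition (R2) is not needed here.

**Theorem 5.1** *Let $x^*$ satisfy* (R1). *There are $\varepsilon,C>0$ such that, for all $x\in\operatorname{int}(\mathcal B)$ with $\|x-x^*\|\le\varepsilon$ and all $t\in(0,\varepsilon]$, the point $x^+:=T(x,A,t)$ is well-defined and*

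$$\|x^+-x^*\|\le C\big(\|x-x^*\|^2+t^{2\alpha/3}\big),\tag{12}$$

$$|f(x^+)-f(x^*)|\le C\big(\|x-x^*\|^4+t^{\alpha}\big).\tag{13}$$

**Proof.** For small $\varepsilon$ and $i\in A$, the bound nearest to $x_i$ is $x_i^*$. Hence $y\in\operatorname{int}(\mathcal B)$, $y_F=x_F$ and $\|y_A-x_A^*\|\le\sqrt n\,t$. With $H:=\nabla^2_{FF}f(y)$, the system (11) is equivalent to

$$p_A=0,\qquad Hp_F=-\nabla_Ff(y).$$

Lemma 2.2 (b) gives

$$\|H-\nabla^2\bar f(x_F^*)\|\le Ct^{\beta/2}+K\|x-x^*\| .$$

By (R1), the matrix $H$ is therefore nonsingular with $\|H^{-1}\|\le C$ if $\varepsilon$ is small. The matrix in (11) is then nonsingular as well. We have

$$x_F^+-x_F^*=H^{-1}\Big[\nabla_Ff(y_A,x_F^*)-\nabla_Ff(y_A,x_F)-H(x_F^*-x_F)\Big]-H^{-1}\nabla_Ff(y_A,x_F^*).$$

The bracket has norm at most $\frac K2\|x-x^*\|^2$, because the Hessian of $f(y_A,\cdot)$ is $K$-Lipschitz. By (3) and $\nabla\bar f(x_F^*)=0$, we also have $\|\nabla_Ff(y_A,x_F^*)\|\le Ct^\beta$. Since $x_A^+=y_A$ and $t\le t^\beta$ for $t\le 1$, the estimate (12) follows. After reducing $\varepsilon$ once more, it shows that $x_F^+$ lies strictly between its bounds. Thus $x^+\in\operatorname{int}(\mathcal B)$.

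Finally, (A1) and $\nabla\bar f(x_F^*)=0$ give

$$|f(x^+)-f(x^*)|\le|f(x^+)-\bar f(x_F^+)|+|\bar f(x_F^+)-\bar f(x_F^*)|\le Ct^\alpha+C\|x_F^+-x_F^*\|^2 .$$

Together with (12) and $2\beta\ge\alpha$, this proves (13). □

Combining this estimate with the identification result gives our main theorem.

**Theorem 5.2** *Let* (A1) *and* (A2) *hold, and let $x^*$ be regular, as is the case in each of the situations (a)–(d) of Theorem 3.3. Then there are $\varepsilon,C>0$ with the following property. For every $x^0\in\operatorname{int}(\mathcal B)$ with $\|x^0-x^*\|\le\varepsilon$, Algorithm 4.1 is well-defined, all points $x^k$ and $y^k$ are strictly feasible, and every iteration satisfies*

$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2,\qquad|f(x^{k+1})-f(x^*)|\le C\|x^k-x^*\|^4 .\tag{14}$$

*The algorithm either stops at $x^*$ or generates a sequence that converges Q-quadratically to $x^*$.*

**Proof.** Choose $\varepsilon\in(0,1)$ so small that Theorem 5.1, and Theorem 3.1 with $q=4/\alpha$, apply in the ball of radius $\varepsilon$ around $x^*$. Let $x^k\in\operatorname{int}(\mathcal B)$ lie in this ball, and put $e_k:=\|x^k-x^*\|$.

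If $e_k=0$, then $x^*$ is an interior point with $\nabla f(x^*)=0$, and the algorithm stops. Otherwise Theorem 3.1 gives

$$G(x^k)\ne0,\qquad J_k=A,\qquad t_k\le e_k^{4/\alpha}\le\varepsilon .$$

Hence $x^{k+1}=T(x^k,A,t_k)$ is well-defined. Since $t_k^{2\alpha/3}\le e_k^2$ and $t_k^\alpha\le e_k^4$, the estimates (12) and (13) imply (14).

The constant $C$ remains valid when $\varepsilon$ is reduced, so we may assume $C\varepsilon\le1/2$. Then $e_{k+1}\le e_k/2$, and all assertions follow by induction. □

By (12), any choice $0<t_k=O(\|x^k-x^*\|^{3/\alpha})$ gives the quadratic rate. By (7), the exponent $3/\alpha$ cannot be lowered for any interior method on the class of regular points. The rule (8) takes a smaller $t_k$ so that $\alpha$ need not be known.

For semialgebraic functions, the assumption on $x^*$ holds generically.

**Corollary 5.3** *Let $f$ be semialgebraic and satisfy* (A1) *and* (A2). *For almost every $b\in\mathbb R^n$, Algorithm 4.1 applied to $f(x)+b^Tx$ is locally quadratically convergent at every local minimizer of this function on $\mathcal B$.*

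**Proof.** By Lemma 2.2 (b), the restriction of $f$ to the relative interior of any face is of class $C^2$. We apply Sard's theorem to its gradient, which is a $C^1$ map between spaces of equal dimension. There are finitely many faces. Hence, for almost every $b$, all critical points of the restrictions of $f(x)+b^Tx$ satisfy (R1). In each face these points form a discrete semialgebraic set, so their total number is finite.

Every local minimizer is one of these points. A local minimizer that is not strict is a limit of other local minimizers, so all local minimizers are strict. Now Theorems 3.3 (b) and 5.2 apply. □

The estimate (13) allows us to combine the step with any method that produces a minimizing sequence, for example a barrier method if $f$ is convex. At a global minimizer, it also allows us to dispense with (R2), at the price of more linear systems.

To this end, order the indices by increasing $d_i(x)$. For $m=0,\dots,n$, let $J^m(x)$ consist of the first $m$ indices. Put $t^m(x):=\exp\big(-1/\max_{i\in J^m(x)}d_i(x)\big)$ for $m\ge1$, and $t^0(x):=1$.

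**Theorem 5.4** *Let* (A1) *and* (A2) *hold, let $x^*$ be the unique global minimizer of* (P)*, and let $f$ have quadratic growth at $x^*$. Let $\{v^k\}\subseteq\operatorname{int}(\mathcal B)$ satisfy $f(v^k)\to f(x^*)$, and let $x^0\in\operatorname{int}(\mathcal B)$ be arbitrary. Generate trial points by one of the following rules.*

*(a) If $x^*$ is regular: the point obtained from $x^k$ by one iteration of Algorithm 4.1, or $x^k$ itself if $G(x^k)=0$.*

*(b) In general: the $n+1$ points $T\big(x^k,J^m(x^k),t^m(x^k)\big)$, $m=0,\dots,n$.*

*Let $x^{k+1}$ have the smallest function value among $v^{k+1}$ and the well-defined trial points. Then $x^k\to x^*$, and $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$ for all large $k$.*

**Proof.** Put $e_k:=\|x^k-x^*\|$. Since $\mathcal B$ is compact and the minimizer is unique, the quadratic growth inequality holds on all of $\mathcal B$ with some $c>0$. Hence $f(x^k)\le f(v^k)$ for $k\ge1$ implies $e_k\to0$.

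We claim that, for large $k$, some well-defined trial point $x^+$ satisfies $f(x^+)-f(x^*)\le Ce_k^4$. In case (a) this follows from Theorem 5.2. In case (b), quadratic growth gives (R1), and $J^m(x^k)=A$ for $m=|A|$ and large $k$. If $m\ge1$, then $t^m(x^k)\le\exp(-1/e_k)\le e_k^{4/\alpha}$, and (13) proves the claim. If $m=0$, the trial point does not depend on $t$, and we let $t\to0$ in (13).

Consequently,

$$c\,e_{k+1}^2\le f(x^{k+1})-f(x^*)\le f(x^+)-f(x^*)\le Ce_k^4 . \qquad\square$$

## 6 Illustrative Examples

We first describe a supply of functions satisfying (A1) and (A2). Let $\mathcal C$ be the class of Hölder continuous functions on $\mathcal B$ that are of class $C^3$ in the interior and for which all products

$$d_{i_1}\cdots d_{i_m}\,\partial_{i_1}\cdots\partial_{i_m}f,\qquad m=1,2,3,$$

are bounded. Members of $\mathcal C$ satisfy (A1) and (2). By the chain rule, $\Psi(f_1,\dots,f_r)\in\mathcal C$ whenever $f_1,\dots,f_r\in\mathcal C$ and $\Psi\in C^3(\mathbb R^r)$. In particular, $\mathcal C$ is closed under sums and products.

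Put $z:=x-l$. For $p>0$, a nonzero vector $a\ge0$ and a nonempty index set $J$, the functions

$$(a^Tz)^p,\qquad(a^Tz)\ln(a^Tz),\qquad\|z_J\|^p$$

belong to $\mathcal C$. This follows by differentiation, using $a_id_i(x)\le a^Tz$ and $d_i(x)\le\|z_J\|$ for $i\in J$. These functions are also definable in the real exponential field. Therefore Theorem 5.2 applies at every point of quadratic growth of any function of the form

$$\text{(function with Lipschitz Hessian)}\ +\ \text{(polynomial in }x\text{ and terms of the three types above)}.$$

This includes $\ell_p$ and overlapping group penalties, Cobb–Douglas terms $\prod_iz_i^{p_i}$ with $p_i>0$, and mixing entropies $\sum_{i\in J}z_i\ln\big(z_i/\sum_{j\in J}z_j\big)$, with coefficients of either sign.

As a concrete example, take $\mathcal B=[0,1]^2\times[-1,1]$ and

$$f(x)=s(x)^2+\big(x_3-s(x)\big)^2+x_1^2+x_2^2,\qquad s(x):=\sqrt{x_1}-2\sqrt{x_2}.$$

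Here $f\in\mathcal C$ is semialgebraic and $f(x)\ge\frac12\|x\|^2$, so $x^*=0$ is regular. The solution is degenerate in the sense that $f(4\tau,\tau,0)=17\tau^2$: there is no first order growth along a direction that leaves both active bounds.

On the plane $x_1=4x_2$ we have

$$[\nabla f(x)]_1=2x_1-x_3/\sqrt{x_1}.$$

This is unbounded above and below in every neighbourhood of $x^*$. Hence $f$ is not Lipschitz continuous near $x^*$. Moreover, neither the projected gradient residual nor the Coleman–Li scaled gradient tends to zero as $x\to x^*$.

Near $x^*$, Algorithm 4.1 finds $J_k=\{1,2\}$ and produces

$$x^{k+1}=\big(t_k,\ t_k,\ -\sqrt{t_k}\big).$$

The choice $t_k=\|x^k-x^*\|^2$, which would be natural for a smooth function, would not reduce the error at all. With the choice (8), the estimate (14) holds.

## 7 Final Remarks

Under (A1) and (A2), an interior-point Newton method with one linear system per iteration converges quadratically at every regular point, whether or not $f$ is differentiable there. This includes all problems covered by the main theorem of Kanzow and Klug. By Corollary 2.5, the extension cannot be obtained by changing the scaling matrix in their iteration alone.

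The results have some limitations. Algorithm 4.1 ignores the signs of the normal derivatives, so it is also attracted by regular points that are not minimizers. Away from a solution it should be used with a safeguard such as the one in Theorem 5.4. Functions that are discontinuous on the box, such as the relative entropy $x_1\ln(x_1/x_2)$, are not covered, and neither are nonisolated solutions. Finally, the analysis assumes exact arithmetic. An implementation would have to store the distances to the active bounds separately, and we have not studied its numerical behaviour.

## References

[1] G. Bareilles, F. Iutzeler, and J. Malick: *Newton acceleration on manifolds identified by proximal gradient methods*. Mathematical Programming 200, 2023, pp. 37–70.

[2] W. Bian, X. Chen, and Y. Ye: *Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization*. Mathematical Programming 149, 2015, pp. 301–327.

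[3] J. Bochnak, M. Coste, and M.-F. Roy: *Real Algebraic Geometry*. Springer, Berlin, 1998.

[4] T.F. Coleman and Y. Li: *On the convergence of interior-reflective Newton methods for nonlinear minimization subject to bounds*. Mathematical Programming 67, 1994, pp. 189–224.

[5] A.N. Daryina, A.F. Izmailov, and M.V. Solodov: *A class of active-set Newton methods for mixed complementarity problems*. SIAM Journal on Optimization 15, 2005, pp. 409–429.

[6] I.I. Dikin: *Iterative solution of problems of linear and quadratic programming*. Soviet Mathematics Doklady 8, 1967, pp. 674–675.

[7] L. van den Dries and C. Miller: *Geometric categories and o-minimal structures*. Duke Mathematical Journal 84, 1996, pp. 497–540.

[8] P. Dvurechensky and M. Staudigl: *Hessian barrier algorithms for non-convex conic optimization*. Mathematical Programming 209, 2025, pp. 171–229.

[9] F. Facchinei, A. Fischer, and C. Kanzow: *On the accurate identification of active constraints*. SIAM Journal on Optimization 9, 1998, pp. 14–32.

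[10] G. Haeser, H. Liu, and Y. Ye: *Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary*. Mathematical Programming 178, 2019, pp. 263–299.

[11] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich: *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*. Mathematical Programming 86, 1999, pp. 615–635.

[12] C. Kanzow and A. Klug: *On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints*. Computational Optimization and Applications 35, 2006, pp. 177–197.

[13] K. Kurdyka: *On gradients of functions definable in o-minimal structures*. Annales de l'Institut Fourier 48, 1998, pp. 769–783.

[14] C.-p. Lee and S.J. Wright: *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*. Preprint, arXiv:2602.10470, 2026.

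[15] A.S. Nemirovsky and D.B. Yudin: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[16] Y. Pei, Y. Lin, M. Silva Louzeiro, and D. Zhu: *A second-order algorithm based on affine scaling interior-point methods for nonlinear optimization with bound constraints*. Preprint, arXiv:2603.05022, 2026.

[17] A.J. Wilkie: *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*. Journal of the American Mathematical Society 9, 1996, pp. 1051–1094.

[18] Y. Wu, S. Pan, and X. Yang: *A regularized Newton method for $\ell_q$-norm composite optimization problems*. SIAM Journal on Optimization 33, 2023, pp. 1676–1706.

[19] Y. Wu, P. Wu, Y. Hu, S. Pan, and X. Yang: *A globalized semismooth Newton method for prox-regular optimization problems*. Preprint, arXiv:2509.05765, 2025.
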